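# Root-$T$ Inference for the Weights of Deep Hierarchical Models with Unknown Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Peng and Yan (2023) ask how the parameters inside a generalized hierarchical model can be recovered, and study the case of one unknown link. This paper treats networks of any depth in which every unit applies its own unknown $p$-smooth function to $r$ linear combinations of the previous layer. For an open dense set of such networks, we prove that the weights of all layers, modulo explicit symmetries, are an affine functional of the regression function, up to a remainder that is quadratic in its $L^2$ error. Consequently, if $p>\max(2,r/2)$, the weights can be estimated from dependent data at rate $\sqrt T$, with asymptotically exact confidence intervals. The smoothness condition does not involve the depth, the widths or the number of regressors. Layers may be much wider than the input, and the design density need not be smooth. We also give conditions for semiparametric efficiency.

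## 1 Introduction

A standard explanation for the success of deep networks is that the regression function is a hierarchy of low-dimensional functions. Such a function can be estimated at a rate governed by the number of arguments of each component (Horowitz and Mammen, 2007; Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021). These rates do not tell us whether the coefficients inside the hierarchy can be learned.

Dong et al. (2023) raise this question for the models of Bauer and Kohler. They study one unknown function of several linear indices, which is level zero of the hierarchy. The bandwidth conditions for their confidence intervals force the smoothness to exceed half the total number of indices. We take up the question at arbitrary depth.

**Definition 1.1 (Network).** Let $V_0=\{1,\dots,d\}$, let $V_1,\dots,V_L$ be disjoint nonempty finite sets of units, and put $V=V_1\cup\dots\cup V_L$. A unit $v\in V_l$ has a link $f_v:\mathbb R^r\to\mathbb R$ and a weight matrix $\Theta_v$ with columns $\theta_{vc}\in\mathbb R^r$, $c\in V_{l-1}$. Starting from $h_c(z)=z_c$ for $c\in V_0$, the network $\eta=(\Theta,f)$ computes
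$$u_v=\sum_{c\in V_{l-1}}\theta_{vc}h_c,\qquad h_v=f_v(u_v),\qquad m_\eta=\sum_{v\in V_L}h_v .$$

We observe
$$y_t=m_\star(z_t)+\varepsilon_t,\qquad m_\star=m_{\eta_\star},\qquad 1\le t\le T, \tag{1.1}$$
where the weights and all the links are unknown. For $r=1$, this is a feedforward network in which each neuron has its own unknown activation. For $L=r=1$, it is projection pursuit. Treating (1.1) as a single multi-index model would recover at most the span of the first-layer weights, which is typically all of $\mathbb R^d$ when that layer is wide.

Two literatures are close. The first identifies deep networks with a *specified* activation: tanh and related functions (Fefferman, 1994; Vlačić and Bölcskei, 2021, 2022), ReLU (Grillo and Montúfar, 2026), or polynomials (Kohn et al., 2026). The second allows unknown links in *shallow* models. It includes root-$T$ or nearly root-$T$ estimation with one link (Ichimura, 1993; Dalalyan et al., 2008), uniqueness of sums of ridge functions (Diaconis and Shahshahani, 1984; Yuan, 2011), and uniqueness of analytic Kolmogorov–Arnold networks with one hidden layer (arXiv:2612.09318; arXiv:2612.38050). We know of no root-$T$ result for a weight lying between two layers of unknown links. Uniqueness alone would not give one, because the links might absorb a change in the weights to arbitrary accuracy without absorbing it exactly.

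The contributions are as follows.

1. For generic networks, we construct a Lipschitz function $\Psi$ such that every competing network satisfies, after a symmetry is applied,
$$\Theta-\Theta_\star=\int\Psi\,(m_\eta-m_\star)\,dz+O(\|m_\eta-m_\star\|_{L^2}^2).$$
2. We obtain root-$T$ normal estimators and confidence intervals for the weights of every layer when $p>\max(2,r/2)$. Here $r$ counts the indices of one unit only.
3. We give conditions under which the estimator attains the semiparametric variance bound.

Several ideas are borrowed. Reading a network off its singularities is due to Fefferman (1994), and perturbing an activation to gain identifiability appears in Vlačić and Bölcskei (2022). Lemma A1 is an elementary form of Bony's (1981) paralinearization. The random lacunary perturbation is in the spirit of Hunt (1994). Compactness of conditional expectation operators is familiar from Breiman and Friedman (1985). The estimator adapts the minimax linear weights of Donoho (1994) and Hirshberg and Wager (2021).

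Section 2 presents the expansion and Section 3 the inference. Section 4 gives extensions, and Section 5 concludes. Appendix A states the preliminary lemmas, and Appendix B contains all proofs.

**Symbols & function spaces.** The set $\Omega\subset\mathbb R^d$ is bounded and open, and $B$ is an open ball in $\Omega$. The norms $\|\cdot\|_\Omega$ and $\|\cdot\|_B$ are $L^2$ norms for Lebesgue measure. For $p=\vartheta+s$ with $\vartheta$ an integer and $0<s\le1$, $C^p$ consists of the functions whose derivatives up to order $\vartheta$ are bounded and whose derivatives of order $\vartheta$ are $s$-Hölder. Throughout, $p>2$ and all links are in $C^p_{\rm loc}$. The space $\mathrm{Lip}_0(B)$ consists of the Lipschitz functions vanishing outside $B$. Constants $C,c>0$ may change from line to line.

## 2 The Weights as a Functional of the Regression Function

### 2.1 Basic Definitions

Add an output unit $o$, with $V_{L+1}=\{o\}$, $\theta_{oc}=1$ and $u_o=m_\eta$. Besides rescaling, units of one layer can sometimes exchange polynomials. The first definition records both ambiguities.

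**Definition 2.1 (Symmetry).** Let $\mathcal P(\Theta)$ be the space of families $P=(P_v)_{v\in V}$ of polynomials on $\mathbb R^r$, of degree at most $|V|$, such that
$$\mu_v:=\sum_{c\in V_l}\theta_{vc}P_c(\Theta_cx)$$
does not depend on $x\in\mathbb R^{V_{l-1}}$ for any $1\le l\le L$ and $v\in V_{l+1}$, and $\mu_o=0$. Put $\mu_v=0$ on $V_1$.

A *symmetry* $S=(M,\lambda,P)$ consists of invertible $r\times r$ matrices $M_v$, nonzero scalars $\lambda_c$ equal to one on $V_0\cup V_L$, and $P\in\mathcal P(\Theta)$. The network $S\eta=(\Theta',f')$ is given by
$$\theta'_{vc}=M_v\theta_{vc}/\lambda_c,\qquad f'_v\big(M_v(u+\mu_v)\big)=\lambda_v(f_v+P_v)(u).$$
A *version* of $\eta$ is a network obtained from it by relabelling units within layers and applying symmetries.

By induction, $u'_v=M_v(u_v+\mu_v)$, so all versions have the same regression function. The polynomials do not affect the weights.

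Let $J_v(z)$ be the Jacobian of $u_v$ and $N_v(z)$ its row space. Define the back-propagated derivatives by $w_v=1$ on $V_L$ and
$$w_c=\sum_{v\in V_{l+1}}w_v\,\theta_{vc}^\top\nabla f_v(u_v),\qquad c\in V_l,\ 1\le l<L.$$

**Definition 2.2 (Transversality).** A network is *transversal* at $z$ if $w_v(z)\ne0$, $\dim N_v(z)=r$, and $N_v(z)\cap N_c(z)=\{0\}$ for all $v\in V$ and all other $c\in V$.

This condition has the form $\Delta(\Theta,\beta)\neq0$, where $\beta_v=\nabla f_v(u_v(z))$. The polynomial $\Delta$ is the product of the $w_v$ and the relevant Gram determinants.

**Assumption 1.** The weights range over a closed ball $\mathcal A$ in an affine space of weight arrays, and $\Delta$ is not identically zero on $\mathcal A\times\mathbb R^{r|V|}$.

The model is
$$\mathcal H=\{(\Theta,f):\Theta\in\mathcal A,\ \max_v\|f_v\|_{C^p}\le\mathscr C\}.$$
We give it the topology of convergence of the weights and locally uniform convergence of the links. It is compact, and convergence implies local $C^2$ convergence of the links. Call $\Theta\in\mathcal A$ *admissible* if $\Delta(\Theta,\cdot)\not\equiv0$ and $\dim\mathcal P(\Theta)$ is minimal over $\mathcal A$.

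**Lemma 2.1.** *Under Assumption 1, the inadmissible weights lie in a proper algebraic subset of $\mathcal A$. Assumption 1 holds at every depth for the following architectures.*

1. *Fully connected networks with $|V_l|\ge2r$ for $0\le l<L$.*
2. *Trees with $d\ge2r$ and free first-layer weights, in which each argument of a later link is the sum of $K\ge2$ units that feed nothing else.*

For $r=1$, the trees are the order-one models of Bauer and Kohler (2019). For $r\ge2$, each hierarchy is contained in the other after a shift of level. However, their lowest level feeds single units rather than sums into a link, and that special configuration is not transversal.

**Definition 2.3 (Regularity).** A network $\eta_\star\in\mathcal H$ is *regular on $B$* if there are a constant $C$ and an array $\Psi$ of functions in $\mathrm{Lip}_0(B)$ with the following property. Every $\eta\in\mathcal H$ has a version $(\Theta',f')$ for which
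$$\|\Theta'-\Theta_\star\|+\sum_{v\in V}\|(f'_v-f_{\star v})(u_{\star v})\|_B\le C\|m_\eta-m_\star\|_B, \tag{2.1}$$
$$\Big\|\Theta'-\Theta_\star-\int_B\Psi\,(m_\eta-m_\star)\,dz\Big\|\le C\|m_\eta-m_\star\|_B^2. \tag{2.2}$$

The competitor $\eta$ need not be generic or close to $\eta_\star$.

### 2.2 The Expansion

We first analyse links that carry a faint singularity at every point.

**Definition 2.4 (Roughness).** A function $G$, continuous near $s\in\mathbb R^r$, is *$q$-tame at $s$* if there is a dense open set $O\subset\mathbb R^r\setminus\{0\}$ such that
$$\int G(s+tx)\chi(x)\,dx=O(t^q)\qquad(t\downarrow0)$$
whenever the Fourier transform $\hat\chi$ is in $C_c^\infty(O)$. Here $G$ is cut off away from $s$, and the choice of cutoff is immaterial. A network is *rough on $B$* if no $f_v$ is $(p+1)$-tame at any point of $u_v(B)$.

The $q$-tame functions at $s$ form a vector space containing the polynomials. Tameness is preserved by invertible affine changes of variable.

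Choose $\nu^{(0)},\nu^{(1)},\dots$ dense in the unit sphere of $\mathbb R^r$. Put $\nu_j=\nu^{(i)}$ when $j$ is an odd multiple of $2^i$. With $U_j,U'_j$ independent and uniform on $[-1,1]$, let $\xi_v$, $v\in V$, be independent copies of
$$\xi(u)=\sum_{j\ge1}2^{-j(p+1/2)}\{U_j\cos(2^j\nu_j^\top u)+U'_j\sin(2^j\nu_j^\top u)\}.$$
Their $C^p$ norms have a deterministic bound.

**Lemma 2.2.** *Fix an admissible $\Theta$, links $f_v\in C^p$, a point $z$ and $\epsilon>0$. Almost surely, $(\Theta,f+\epsilon\xi)$ is transversal at $z$ and rough on every ball.*

**Lemma 2.3.** *Let $\eta$ be transversal and rough on $B$. Let $\eta'$ be a network with $r$-variate links, any depth and at most $|V|$ units, such that $m_{\eta'}=m_\eta$ on $B$. Then the depths and widths agree. After relabelling, there is a symmetry $S$ such that $S\eta'$ has weights $\Theta$ and links equal to $f_v$ on $u_v(B)$.*

The main result makes this quantitative and extends it to neighbouring networks, which need not be rough.

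**Theorem 2.1.** *Let Assumption 1 hold.*

1. *For each $B$ there is an open set $\mathcal G(B)\subset\mathcal H$ whose members are all regular on $B$. It contains every network in $\mathcal H$ that has admissible weights, is transversal on $\bar B$, and is rough on $B$.*
2. *The set $\mathcal G=\bigcup_B\mathcal G(B)$ is open and dense in $\mathcal H$. More precisely, let $\Theta$ be admissible and $\max_v\|f_v\|_{C^p}<\mathscr C$. For each sufficiently small $\epsilon>0$, we have $(\Theta,f+\epsilon\xi)\in\mathcal G$ almost surely.*

Since $\mathcal G$ is open, the series $\xi_v$ may be truncated after sufficiently many terms. Thus $\mathcal G$ is also dense among the networks with infinitely differentiable links.

## 3 Estimation and Asymptotic Theory

The target is $\tau(\Theta_\star)$, where $\tau$ is a real Borel function taking the same value on all versions of a network. For $r=1$, examples are the first-layer ratios $\theta_{vj}/\theta_{v1}$ and the cross-ratios $\theta_{vc}\theta_{v'c'}/(\theta_{vc'}\theta_{v'c})$ between hidden layers, sorted to remove the labels.

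**Assumption 2.**

1. We have $\varepsilon_t=\sigma(z_t)e_t$. The sequences $\{z_t\}$ and $\{e_t\}$ are independent of each other, strictly stationary, and geometrically $\beta$-mixing. Also $Ee_t=0$, $Ee_t^2=1$, $E\exp(c|e_t|)<\infty$ for some $c>0$, and the spectral density of $\{e_t\}$ is bounded away from zero.
2. On $\Omega$, $z_t$ has a density $\pi$. Both $\pi$ and $\sigma$ are bounded and bounded away from zero there.
3. The function $\tau$ is bounded on $\mathcal A$ and $C^2$ near $\Theta_\star$ in the space of all weight arrays. The point $\Theta_\star$ is in the relative interior of $\mathcal A$, and the derivative of $\tau$ along $\mathcal A$ at $\Theta_\star$ is nonzero.

Suppose $p>r/2$. Fix $\kappa$ with $1/4<\kappa<p/(2p+r)$, and put
$$\delta_T=T^{-\kappa},\quad T_0=\lfloor T/\log T\rfloor,\quad \ell=\lceil\log^2T\rceil,\quad I=\{T_0+\ell+1,\dots,T\},\quad n=|I|.$$

*Step 1.* Take a minimal $T^{-p/(2p+r)}$-net of $\{m_\eta:\eta\in\mathcal H\}$ for the supremum norm on $\Omega$, with elements in that class. Let $\tilde m=m_{\tilde\eta}$ minimize $\sum_{t\le T_0}1(z_t\in\Omega)\{y_t-m(z_t)\}^2$ over the net. Put
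$$\mathcal H_T=\{\eta\in\mathcal H:\|m_\eta-\tilde m\|_\Omega\le\delta_T\}.$$

*Step 2.* Consider $\alpha\in\mathbb R$ and coefficients $(\omega_t)_{t\in I}$ with $|\omega_t|\le1(z_t\in\Omega)\log T$. Define the worst-case bias
$$b(\alpha,\omega)=\sup_{\eta\in\mathcal H_T}\Big|\alpha+\frac1n\sum_{t\in I}\omega_tm_\eta(z_t)-\tau(\Theta)\Big|.$$
Let $(\hat\alpha,\hat\omega)$ minimize the convex criterion
$$Q_T(\alpha,\omega)=\frac1n\sum_{t\in I}\omega_t^2+n(\log T)\,b(\alpha,\omega)^2 .$$

*Step 3.* With $\hat\varepsilon_t=y_t-\tilde m(z_t)$, set
$$\hat\tau=\hat\alpha+\frac1n\sum_{t\in I}\hat\omega_ty_t,\qquad \hat s^2=\frac1n\sum_{s,t\in I,\ |s-t|\le\ell}\hat\omega_s\hat\omega_t\hat\varepsilon_s\hat\varepsilon_t .$$

The procedure does not use $B$, $\Psi$ or $\pi$.

**Lemma 3.1.** *If $\eta_\star\in\mathcal H$ and Assumption 2 holds, then $\|\tilde m-m_\star\|_\Omega=O_P(T^{-p/(2p+r)}\log^2T)$.*

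**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $p>\max(2,r/2)$, and let $\eta_\star\in\mathcal G$. Then*
$$\frac{\sqrt T\,\{\hat\tau-\tau(\Theta_\star)\}}{\hat s}\to_D N(0,1),$$
*and there are constants $0<c<C$ such that $\Pr(c\le\hat s^2\le C)\to1$.*

Thus $\hat\tau\pm1.96\,\hat s/\sqrt T$ has asymptotic coverage 95%. The rate is optimal even with known links: under independent Gaussian errors, changing the weights by $O(T^{-1/2})$ gives a bounded Kullback–Leibler divergence for the data in $\Omega$.

The proof uses Step 1 only through $\|\tilde m-m_\star\|_\Omega=o_P(\delta_T)$. Any estimator with this accuracy that is computed from the first $T_0$ observations, such as a ReLU network, may be substituted.

## 4 Extensions

**Efficiency.** The estimator is efficient when the expansion holds on the whole region used for estimation.

**Corollary 4.1.** *In Theorem 3.1, suppose that $\Omega=B$, that $\mathcal A$ is full-dimensional, and that $\eta_\star$ belongs to the set $\mathcal G(B)$ constructed in Appendix B. Suppose also that $\max_v\|f_{\star v}\|_{C^p}<\mathscr C$, that $\sigma$ is constant, and that the $e_t$ are independent. Then $\hat s^2\to_P\sigma^2\mathcal V$, where*
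$$\mathcal V=\sup_{\dot\eta}\frac{\langle\nabla\tau(\Theta_\star),\dot\Theta\rangle^2}{\int_B(\mathsf D_{\eta_\star}\dot\eta)^2\,\pi\,dz},\qquad \mathsf D_\eta\dot\eta=\frac{d}{dt}m_{\eta+t\dot\eta}\Big|_{t=0}.$$
*The supremum is over $\dot\eta=(\dot\Theta,\gamma)$ with $\gamma_v\in C_c^\infty$ and nonzero denominator.*

For Gaussian errors, $\sigma^2\mathcal V$ is the supremum of the Cramér–Rao bounds over these submodels. It is therefore the semiparametric bound for the data in $B$. By Lemma 2.2 and Theorem 2.1, $\mathcal G(B)$ is dense among the networks that are transversal on $\bar B$.

**The links.** By (2.1) and Lemma 3.1, a version of $\tilde\eta$ estimates every link at rate $T^{-p/(2p+r)}\log^2T$, in the norm appearing in (2.1).

**The exceptional set.** Some networks must be excluded. For example, $\sum_v(\Theta_vz)^2$ is unchanged when the rows $\Theta_v$ are mixed by an orthogonal matrix.

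## 5 Conclusion with Discussion

For generic deep hierarchical models, not knowing the links costs nothing in the rate at which the weights can be estimated. The smoothness required depends only on the number of arguments of one link.

The results have limits. The architecture is fixed, and the constants come from compactness arguments, so they may be large near the exceptional set. The confidence intervals are valid pointwise. The regressors are strictly exogenous, which excludes the lagged responses allowed by Dong et al. (2023). Computing $\tilde m$ and $b$ requires optimization over a nonconvex class, and we claim no efficient algorithm.

## Appendix A: Notation & Preliminary Lemmas

A *direction* $\dot\eta=(\dot\Theta,\gamma)$ consists of an arbitrary weight array and continuous functions $\gamma_v$ on $u_v(B)$. Starting from $\dot h_c=0$ on $V_0$, define
$$\dot u_v=\sum_c(\dot\theta_{vc}h_c+\theta_{vc}\dot h_c),\qquad \dot h_v=\gamma_v(u_v)+\nabla f_v(u_v)^\top\dot u_v. \tag{A.1}$$
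Then
$$\mathsf D_\eta\dot\eta=\sum_{v\in V_L}\dot h_v=\sum_{v\in V}w_v\gamma_v(u_v)+Z,\qquad Z=\sum_{v,c}w_vh_c\,\dot\theta_{vc}^\top\nabla f_v(u_v). \tag{A.2}$$
Differentiating the symmetries at the identity gives the *trivial directions*
$$\dot\theta_{vc}=M_v\theta_{vc}-\lambda_c\theta_{vc},\qquad \gamma_v(u)=\lambda_vf_v(u)+P_v(u)-\nabla f_v(u)^\top(M_vu+\mu_v). \tag{A.3}$$
Here the matrices $M_v$ are arbitrary, $\lambda_c=0$ on $V_0\cup V_L$, and $P\in\mathcal P(\Theta)$. For these directions,
$$\dot u_v=M_vu_v+\mu_v,\qquad \dot h_v=\lambda_vh_v+P_v(u_v),\qquad \mathsf D_\eta\dot\eta=0. \tag{A.4}$$

Let $\mathcal R^q$ be the space of functions equal to a polynomial plus $O(|x|^q)$ near $0\in\mathbb R^d$. For fixed $z$, write $G^{[v]}(x)=G(u_v(z)+J_v(z)x)$. We also use the weak norm
$$\|F\|_W=\sup\Big\{\int_B F\psi\,dz:\ \psi\in\mathrm{Lip}_0(B),\ \mathrm{Lip}(\psi)\le1\Big\}.$$
Multiplication by a Lipschitz function is bounded for this norm, and $\|F\|_W\le C\|F\|_B$.

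**Lemma A1.** *The following hold for every network and every $z$.*

1. *For $G\in C^p_{\rm loc}$, modulo $\mathcal R^{p+1}$,*
$$G(u_v(z+\cdot))\equiv G^{[v]}+\sum_c\theta_{vc}^\top\nabla G(u_v(z))\,h_c(z+\cdot),\qquad m_\eta(z+\cdot)\equiv\sum_vw_v(z)f_v^{[v]}.$$
2. *If all $\gamma_v\in C^{p-1}_{\rm loc}$, then, modulo $\mathcal R^p$,*
$$\mathsf D_\eta\dot\eta(z+\cdot)\equiv\sum_vw_v(z)\big(\gamma_v+\dot u_v(z)^\top\nabla f_v\big)^{[v]}.$$

**Lemma A2.**

1. *Let $G_i$ be continuous near $s_i$, let $J_i$ be $r\times d$ matrices, and suppose the finite sum $\sum_{i\ge0}G_i(s_i+J_ix)$ is in $\mathcal R^q$. If $J_0$ has rank $r$ and its row space is contained in that of no other $J_i$, then $G_0$ is $q$-tame at $s_0$.*
2. *If $G\in C^1$, $e\ne0$, and $e^\top\nabla G$ is $p$-tame at $s$, then $G$ is $(p+1)$-tame at $s$.*

**Lemma A3.** *Let $\eta$ be transversal on $B$, and let $\gamma_v$ be continuous on $u_v(B)$.*

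1. *If $\sum_vw_v\gamma_v(u_v)\in C^{p-1}_{\rm loc}(B)$, then every $\gamma_v\in C^{p-1}_{\rm loc}$.*
2. *If $\sum_v\gamma_v(u_v)$ is constant, then every $\gamma_v\in C^p_{\rm loc}$.*

**Lemma A4.** *Let $\eta$ be transversal and rough on $B$. Identities in $z$ below hold on $B$, and functions attached to a unit $v$ are considered on $u_v(B)$.*

1. *Let $v\in V_l$, $l\ge2$, and $0\le j<l$. Suppose $\Phi(u_v)=\sum_{c\in V_j}\phi_c(u_c)$ with $\Phi,\phi_c\in C^p_{\rm loc}$. For $j=0$, the right side means an affine function of $z$. Then $\Phi$ is affine, and it is constant if $j<l-1$.*
2. *If $l\ge1$, the $\phi_v$ are continuous, and $\sum_{v\in V_l}\phi_v(u_v)$ is constant, then the $\phi_v$ are polynomials of degree at most $|V|$. Moreover, $\sum_v\phi_v(\Theta_vx)$ equals the same constant for all $x\in\mathbb R^{V_{l-1}}$.*
3. *Suppose $\sum_{c\in V_l}(a_{vc}\phi_c-b_{vc}f_c)(u_c)=k_v$ for every $v\in V_{l+1}$. Here the $\phi_c$ are continuous, $a_{vc},b_{vc},k_v$ are constant vectors, and for each $c$ some $a_{vc}$ or $b_{vc}$ is nonzero. Then there are scalars $\lambda_c$ and polynomials $Q_c$ of degree at most $|V|$ such that*
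$$\phi_c=\lambda_cf_c+Q_c,\qquad b_{vc}=\lambda_ca_{vc},\qquad \sum_ca_{vc}Q_c(\Theta_cx)=k_v\ \text{ for all }x.$$

**Lemma A5.** *Let $\eta$ be transversal and rough on $B$. If $\mathsf D_\eta\dot\eta=0$ on $B$, then $\dot\eta$ has the form (A.3) for exactly one $(M,\lambda,P)$.*

Now fix $\eta_0\in\mathcal H$ that is transversal on $\bar B$ and rough on $B$. The entries of $\dot\Theta$ and the integrals $\int\gamma_v\chi$, with $\chi\in C_c^\infty(u_{0v}(B))$, separate directions. By Lemma A5, finitely many of them form a linear map $\Lambda$ whose composition with the parametrization (A.3) at $\eta_0$ is an isomorphism. The condition $\Lambda\dot\eta=0$ serves as a normalization.

**Lemma A6.** *There are a neighbourhood $\mathcal U$ of $\eta_0$ in $\mathcal H$ and a constant $C$ such that*
$$\|\dot\Theta\|+\sum_v\|\gamma_v(u_v)\|_X\le C\|\mathsf D_\eta\dot\eta\|_X$$
*whenever $\eta\in\mathcal U$, $\gamma_v\in C(\mathbb R^r)$ and $\Lambda\dot\eta=0$. Here $\|\cdot\|_X$ may be either $\|\cdot\|_B$ or $\|\cdot\|_W$.*

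## Appendix B: Proofs

**Proof of Lemma 2.1.** The space $\mathcal P(\Theta)$ is the null space of a matrix with entries polynomial in $\Theta$. Its dimension is therefore minimal off a proper algebraic set. The condition $\Delta(\Theta,\cdot)\equiv0$ also defines a proper algebraic set.

For the examples, it suffices to show that each factor of $\Delta$ is a nonzero polynomial. This is clear for the $w_v$. Fix a $2r$-dimensional subspace $H\subset\mathbb R^d$.

In case 1, choose $r$-dimensional subspaces $N_v\subset H$ and vectors $g_v\in N_v$ in general position. Distinct $N_v$ then meet trivially, and $(g_c)_{c\in V_l}$ spans $H$ for $1\le l<L$. Layer by layer, we can choose $\Theta_v$ so that $J_v$ has row space $N_v$, and $\beta_v$ so that $J_v^\top\beta_v=g_v$.

In case 2, choose the first-layer spaces in the same way. Each row of a later $J_v$ is a sum of arbitrary vectors from at least two complementary subspaces of $H$. It can thus be any vector of $H$, so $N_v$ can again be put in general position. ∎

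**Proof of Lemma 2.2.** At a fixed point, $\nabla\xi$ is a combination of the $\nu_j$ with independent absolutely continuous coefficients. Since the $\nu_j$ span $\mathbb R^r$, it has a density. Conditioning on successive layers shows that $\beta$ has a density. Hence $\Delta(\Theta,\beta)\ne0$ almost surely.

For roughness, fix $v$, $i$ and an integer $k\ge3$. Choose $\chi$ with $\hat\chi$ smooth, supported within distance $1/k$ of $\nu^{(i)}$, and equal to one at $\nu^{(i)}$. For $j$ with $\nu_j=\nu^{(i)}$, put
$$I_j(s)=\int(f_v+\epsilon\xi_v)(s+2^{-j}x)\chi(x)\,dx.$$
Only the $j$th term of $\xi_v$ contributes. Thus $I_j(s)$ is a deterministic number plus $U_j+\mathrm iU_j'$ times a deterministic number of modulus $\epsilon2^{-j(p+1/2)-1}$. For fixed $s$ and $C$, the events $|I_j(s)|\le C2^{-j(p+1)}$ are independent and have probabilities $O(2^{-j/2})$.

For large $q$, at least $cq$ such indices lie in $[q,2q]$. The $I_j$ have a common deterministic Lipschitz constant. Cover a bounded set by a grid of mesh $2^{-2q(p+1)}$. The probability that all these inequalities hold at some $s$ in the set is then at most
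$$2^{O(q)}(C'2^{-q/2})^{cq}\to0.$$
Taking countable unions, almost surely there are no $v,i,k,s$ for which $I_j(s)=O(2^{-j(p+1)})$. Every nonempty open $O\subset\mathbb R^r\setminus\{0\}$ has a dilate containing the support of one of these $\hat\chi$. Dilation only rescales $t$ in Definition 2.4, so roughness follows. ∎

**Proof of Lemma A1.** Let $s=u_v(z)$ and $G\in C^q_{\rm loc}$, where $q\in\{p,p-1\}$. Write $G=Q+\varrho$, with $Q$ the Taylor polynomial at $s$. We have $\nabla\varrho(s')=O(|s'-s|^{q-1})$ and $u_v(z+x)=s+J_v(z)x+O(|x|^2)$. Hence
$$\varrho(u_v(z+x))-\varrho^{[v]}(x)=O(|x|^{q+1}).$$
Also, $u_v(z+x)$ is a polynomial plus $O(|x|^p)$. So $Q(u_v(z+\cdot))$ lies in $\mathcal R^p$, and is congruent to $\nabla G(s)^\top u_v(z+\cdot)$ modulo $\mathcal R^{p+1}$.

Taking $q=p$ gives the first formula of part 1. Applying it down through the layers gives the second.

Taking $q=p-1$ gives $G(u_v(z+\cdot))\equiv G^{[v]}$ modulo $\mathcal R^p$. For $F_1,F_2\in C^{p-1}$, Taylor expansion gives $F_1F_2\equiv F_1(0)F_2+F_2(0)F_1$ modulo $\mathcal R^p$. Apply these two rules to (A.1), noting that $h_c(z+\cdot)\in\mathcal R^p$. This proves part 2. ∎

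**Proof of Lemma A2.** (1) Let $O$ consist of the $\nu\ne0$ for which $J_0^\top\nu$ lies in none of the other row spaces. This set is dense and open. Given $\hat\chi\in C_c^\infty(O)$, choose $\hat\varphi\in C_c^\infty(\mathbb R^d)$ with $\hat\varphi(J_0^\top\nu)=\hat\chi(\nu)$, whose support avoids the origin and the other row spaces.

The image of $\varphi\,dx$ under $J_i$ has Fourier transform $\hat\varphi(J_i^\top\cdot)$. It equals $\chi\,dx$ for $i=0$ and zero otherwise. Moreover, $\varphi$ annihilates polynomials. Cut off the $G_i$, replace $x$ by $tx$ in the sum, and integrate against $\varphi$. Since $\varphi$ decays rapidly, this gives $\int G_0(s_0+tx)\chi(x)\,dx=O(t^q)$.

(2) Let $O$ be the set associated with $e^\top\nabla G$. If $\hat\chi\in C_c^\infty(O\setminus e^\perp)$, then $\chi=e^\top\nabla\chi_1$ with $\hat\chi_1\in C_c^\infty(O)$. Integration by parts gains a factor $t$. ∎

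**Proof of Lemma A3.** For a $C^p$ submersion $u$ and a compactly supported $F$, write $u_\#F$ for the density of the image of $F\,dz$ under $u$. Complete $u$ locally to a $C^p$ chart and integrate out the other coordinates. This shows that $u_\#$ is bounded for the $C^{p-1}$, Lipschitz and $L^2$ norms. The bounds are uniform if the supports lie in a fixed compact set, near which the submersions are bounded in $C^p$ and have least singular values bounded below.

Take $0\le\varphi\in C_c^\infty(B)$ and put $\rho_v=(u_v)_\#\varphi$. This is positive on $u_v(\{\varphi>0\})$. Suppose
$$g(u_v)+\sum_ja_jg_j(u_{c_j})=F,$$
with $c_j\neq v$, continuous $g,g_j$, and $a_j\in C^{p-1}_{\rm loc}$. Multiplying by $\varphi$ and pushing forward gives
$$\rho_vg=(u_v)_\#(\varphi F)-\sum_j\int k_j(\cdot,t)g_j(t)\,dt,\qquad k_j=(u_v,u_{c_j})_\#(\varphi a_j). \tag{B.1}$$
By transversality, $(u_v,u_{c_j})$ is a submersion. Hence $k_j$ is a compactly supported $C^{p-1}$ function, and $F\in C^{p-1}_{\rm loc}$ implies $g\in C^{p-1}_{\rm loc}$. Dividing the given sum by $w_v$ proves part 1.

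In part 2, the same argument first gives $\gamma_v\in C^{p-1}_{\rm loc}$. Now differentiate the identity along the $i$th column of $J_v^\top(J_vJ_v^\top)^{-1}$. The result has the form above with $g=\partial_i\gamma_v$ and $F=0$. Thus $\partial_i\gamma_v\in C^{p-1}_{\rm loc}$. ∎

**Proof of Lemma A4.** Transversality implies that each $\Theta_v$ has rank $r$, and that the row spaces of the $\Theta_v$ within a layer meet pairwise trivially.

(1) Expand the identity at $z$ by Lemma A1, down to the inputs. Each unit $c$ contributes a term $G^{[c]}$. For $c\in V_{l-1}$, the function $G$ is
$$\theta_{vc}^\top\nabla\Phi(u_v(z))\,f_c-\phi_c,$$
where $\phi_c=0$ if $j<l-1$. By Lemma A2, it is $(p+1)$-tame at $u_c(z)$.

If $j<l-1$, roughness forces the coefficient of $f_c$ to vanish. In general, subtracting the expressions at two points shows that the coefficient is constant on each fibre of $u_c$. Since $(u_v,u_c)$ is an open map, $\theta_{vc}^\top\nabla\Phi$ is locally constant. The $\theta_{vc}$ span $\mathbb R^r$ and $u_v(B)$ is connected, so the claims follow.

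(2) By Lemma A3, $\phi_v\in C^p_{\rm loc}$. For every $c\in V_{l-1}$,
$$\sum_{v\in V_l}\theta_{vc}^\top\nabla\phi_v(u_v)=0 .$$
For $l=1$, this follows by differentiation. For $l\ge2$, the left side is the coefficient of $f_c^{[c]}$ in the expansion, and it vanishes by Lemma A2 and roughness.

The new identity has the same form as the original one, so we may iterate. It follows that the $\phi_v$ are infinitely differentiable. It also follows that all derivatives of positive order of $H(x)=\sum_v\phi_v(\Theta_vx)$ vanish at $x=(h_c(z))_{c\in V_{l-1}}$, for every $z\in B$.

Fix $v$ and $e\in\mathbb R^r$. For each $v'\in V_l$, choose $x_{v'}$ with $\Theta_vx_{v'}=e$, and with $\Theta_{v'}x_{v'}=0$ if $v'\ne v$. Differentiating $H$ along all these vectors gives $(e^\top\nabla)^{|V_l|}\phi_v=0$. Thus each $\phi_v$ is a polynomial of degree less than $|V_l|$. The polynomial $H$ is then constant, since its derivatives all vanish at a point.

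(3) By part 2, applied to each coordinate, $a_{vc}\phi_c-b_{vc}f_c$ is a polynomial. The rough function $f_c$ is not a polynomial. Hence some $a_{vc}$ is nonzero, so $\phi_c=\lambda_cf_c+Q_c$, and then $b_{vc}=\lambda_ca_{vc}$ for every $v$. The last identity follows from part 2. ∎

**Proof of Lemma 2.3.** At each $z\in B$, apply Lemmas A1 and A2 to $m_\eta-m_{\eta'}=0$. Since $w_v(z)f_v$ is not tame, $N_v(z)$ is contained in, and hence equals, some $N'_{v'}(z)$. The $N_v(z)$ are distinct and $\eta'$ has at most $|V|$ units. So $v\mapsto v'$ is a bijection, and every $u'_{v'}$ is a submersion. By continuity and connectedness, the bijection does not depend on $z$. Use it to label the units of $\eta'$ by $V$.

Locally, $u'_v=\Phi_v(u_v)$ for a $C^p$ diffeomorphism $\Phi_v$. Combine the two terms with row space $N_v(z)$ and apply Lemma A2 again. This shows that $w'_v(z)\ne0$ and that $f_v'$ is not $(p+1)$-tame at $u'_v(z)$. Thus $\eta'$ is also transversal and rough, and the two networks play symmetric roles.

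Suppose their layers before the $j$th agree, and let $v\in V'_j$. Then $v\in V_l$ for some $l\ge j$. Locally, $\Phi_v(u_v)$ is a sum of functions of the $u_c$, $c\in V_{j-1}$, or is linear in $z$ if $j=1$. If $l>j$, Lemma A4(1) makes $\Phi_v$ constant, which is impossible. So $V'_j\subset V_j$, and equality holds by symmetry.

By Lemma A4(1), $u'_v=M_v(u_v+\mu_v)$ with $M_v$ invertible. In the first layer this is immediate, with $\mu_v=0$. The coefficients are locally constant, hence constant on $B$. Put $M_o=1$, $\mu_o=0$ and $\phi_c=f'_c(M_c(\cdot+\mu_c))$. For $v\in V_{l+1}$,
$$\sum_{c\in V_l}(\theta'_{vc}\phi_c-M_v\theta_{vc}f_c)(u_c)=M_v\mu_v .$$
Since $w_c\neq0$, each $c$ has a nonzero outgoing weight. Lemma A4(3) therefore gives $M_v\theta_{vc}=\lambda_c\theta'_{vc}$, with $\lambda_c\ne0$ and $\lambda_c=1$ on $V_L$. It also gives $\phi_c=\lambda_c(f_c+P_c)$ and $\sum_c\theta_{vc}P_c(\Theta_cx)=\mu_v$ for all $x$. These are the equations of a symmetry. Exchanging the two networks gives the statement. ∎

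**Proof of Lemma A5.** By (A.2) and Lemma A3, $\gamma_v\in C^{p-1}_{\rm loc}$. By Lemmas A1 and A2, $\gamma_v+\dot u_v(z)^\top\nabla f_v$ is $p$-tame at $u_v(z)$.

If $u_v(z)=u_v(z')$, subtraction shows that $\{\dot u_v(z)-\dot u_v(z')\}^\top\nabla f_v$ is $p$-tame there. Lemma A2(2) and roughness force $\dot u_v(z)=\dot u_v(z')$. Hence there are continuous functions $X_v$ and $\phi_v=\gamma_v+\nabla f_v^\top X_v$ such that
$$\dot u_v=X_v(u_v),\qquad\dot h_v=\phi_v(u_v).$$

In the first layer, $\dot\Theta_vz=X_v(\Theta_vz)$, so $\dot\Theta_v=M_v\Theta_v$ and $X_v(u)=M_vu$. In later layers,
$$X_v(u_v)=\sum_c(\dot\theta_{vc}f_c+\theta_{vc}\phi_c)(u_c).$$
Lemma A3(2) shows that $X_v$ and each summand are $C^p_{\rm loc}$. Lemma A4(1) then gives $X_v(u)=M_vu+\mu_v$. Thus
$$\sum_c\{\theta_{vc}\phi_c-(M_v\theta_{vc}-\dot\theta_{vc})f_c\}(u_c)=\mu_v .$$
This also holds for $v=o$, with $M_o=\dot\theta_{oc}=\mu_o=0$. Lemma A4(3) now gives (A.3).

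If (A.3) is the zero direction, (A.4) gives $M_v=0$ and $\lambda_vf_v+P_v=0$ on $u_v(B)$. By roughness, $\lambda_v=0$ and $P_v=0$. ∎

**Proof of Lemma A6.** Suppose the claim fails. Then there are $\eta_j\to\eta_0$ and directions $\dot\eta_j$ with $\Lambda\dot\eta_j=0$ such that, writing $\Gamma_{jv}=\gamma_{jv}(u_{jv})$,
$$\|\dot\Theta_j\|+\sum_v\|\Gamma_{jv}\|_X=1,\qquad \sum_vw_{jv}\Gamma_{jv}=R_j-Z_j,\qquad\|R_j\|_X\to0. \tag{B.2}$$
Pass to a subsequence with $\dot\Theta_j\to\dot\Theta$. The $Z_j$ are bounded in $C^1$ and converge uniformly. The $u_{jv}$ and $w_{jv}$ converge in $C^1$ near $\bar B$, so transversality holds uniformly there for large $j$.

*Convergence in the interior.* Let $K\subset u_{0v}(B)$ be compact. Choose $0\le\varphi\in C_c^\infty(B)$ with $K\subset u_{0v}(\{\varphi>0\})$. The densities $\rho_{jv}=(u_{jv})_\#\varphi$ are uniformly Lipschitz, converge uniformly, and are eventually bounded below near $K$. For Lipschitz $g$ supported in $K$,
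$$\Big|\int g\gamma_{jv}\Big|=\Big|\int_B\Gamma_{jv}\,\varphi\,(g/\rho_{jv})(u_{jv})\,dz\Big|\le C_K\,\mathrm{Lip}(g). \tag{B.3}$$

For smooth $\zeta$ supported in $K$, (B.1) gives
$$\zeta\gamma_{jv}=\frac{\zeta}{\rho_{jv}}(u_{jv})_\#\Big(\frac{\varphi R_j}{w_{jv}}\Big)-\frac{\zeta}{\rho_{jv}}\Big\{(u_{jv})_\#\Big(\frac{\varphi Z_j}{w_{jv}}\Big)+\sum_{c\ne v}\int k_{jvc}(\cdot,t)\gamma_{jc}(t)\,dt\Big\}. \tag{B.4}$$
The kernels are bounded in $C^{p-1}$, with $p-1>1$. Their supports in $t$ eventually lie in a fixed compact subset of $u_{0c}(B)$. By (B.3) for the unit $c$, the second term of (B.4) is uniformly bounded and equicontinuous.

The first term, composed with $u_{jv}$, tends to zero in $X$. Indeed, the operator acting on $R_j$ has adjoint
$$\psi\mapsto\frac{\varphi}{w_{jv}}\cdot\Big(\frac{\zeta}{\rho_{jv}}(u_{jv})_\#\psi\Big)(u_{jv}),$$
which is uniformly bounded on both $L^2(B)$ and $\mathrm{Lip}_0(B)$.

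The Arzelà–Ascoli theorem and a diagonal argument now give continuous functions $\gamma_v$ on $u_{0v}(B)$ such that, along a subsequence,
$$(\zeta\gamma_{jv})(u_{jv})\to(\zeta\gamma_v)(u_{0v})\ \text{ in }X\qquad\text{for every }\zeta\in C_c^\infty(u_{0v}(B)). \tag{B.5}$$

*Convergence up to the boundary.* At $z\in\partial B$, the normal vector belongs to at most one space $N_{0v}(z)$. For every other $v$, the fibre of $u_{0v}$ through $z$ enters $B$. So at each $z\in\bar B$ we have $u_{0v}(z)\in u_{0v}(B)$ for all but at most one $v$.

Let $\chi$ be smooth and supported close enough to $z$. For the non-exceptional units, (B.5) shows that $\chi\Gamma_{jv}$ converges in $X$ to a bounded function. Solving the equation in (B.2) for the remaining unit gives the same conclusion for that unit. By a partition of unity, every $\Gamma_{jv}$ converges in $X$. By (B.5), its limit is $\gamma_v(u_{0v})$.

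The limiting direction has norm one and satisfies $\mathsf D_{\eta_0}\dot\eta=0$. The identity in (B.3) shows that $\Lambda\dot\eta=0$. By Lemma A5 and the choice of $\Lambda$, the direction is zero, a contradiction. ∎

**Proof of Theorem 2.1.** Let $\eta_0\in\mathcal H$ have admissible weights, be transversal on $\bar B$, and be rough on $B$. We claim that there are an open neighbourhood $\mathcal U$ of $\eta_0$ and constants $\delta,C>0$ with the following property. If $\eta_\star\in\mathcal U$, $\eta\in\mathcal H$ and $\|m_\eta-m_\star\|_B\le\delta$, then $\eta$ has a version $\eta'$ satisfying (2.1), and $\dot\eta=\eta'-\eta_\star$ satisfies
$$\Lambda\dot\eta=0,\qquad\|m_\eta-m_\star-\mathsf D_{\eta_\star}\dot\eta\|_W\le C\|m_\eta-m_\star\|_B^2 . \tag{B.6}$$
It suffices to take arbitrary sequences $\eta_{\star j}\to\eta_0$ and $\eta_j\in\mathcal H$ with $\|m_{\eta_j}-m_{\eta_{\star j}}\|_B\to0$, and to prove these conclusions along a subsequence with a fixed $C$.

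*Step 1: choice of version.* By compactness, assume $\eta_j\to\eta_\infty$. Then $m_{\eta_\infty}=m_{\eta_0}$ on $B$. By Lemma 2.3, after relabelling, a symmetry $(M,\lambda,P)$ takes $\eta_\infty$ to a network $\bar\eta$ with weights $\Theta_0$ and links equal to $f_{0v}$ on $u_{0v}(B)$.

Symmetries preserve $\dim\mathcal P$, through the map $Q_c\mapsto\lambda_cQ_c(M_c^{-1}\cdot)$, and so do relabellings. By admissibility,
$$\dim\mathcal P(\Theta_j)\ge\dim\mathcal P(\Theta_0)=\dim\mathcal P(\Theta_\infty).$$
Nullity is upper semicontinuous, so equality eventually holds and the null spaces converge. Choose $P_j\in\mathcal P(\Theta_j)$ tending to $P$. Applying $(M,\lambda,P_j)$ to $\eta_j$ gives versions $\bar\eta_j\to\bar\eta$. For the same reason, the orthogonal projections $\Pi_j$ onto $\mathcal P(\bar\Theta_j)$ converge to the projection onto $\mathcal P(\Theta_0)$.

For $(M,\lambda,P)$ near the identity, with $P\in\mathcal P(\Theta_0)$, consider the finite-dimensional maps
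$$(M,\lambda,P)\mapsto\Lambda\{(M,\lambda,\Pi_jP)\bar\eta_j-\eta_{\star j}\}.$$
They converge in $C^1$. The limit vanishes at the identity and has an invertible derivative there, by the choice of $\Lambda$. By the contraction mapping theorem, the maps have zeros tending to the identity.

We obtain versions $\eta'_j\to\bar\eta$ with $\Lambda(\eta'_j-\eta_{\star j})=0$. Their links are bounded in $C^p$ on compact sets.

*Step 2: the linear bound.* Drop the index $j$, and let $u_v,w_v,f_v$ refer to $\eta_\star$. Write $\eta'-\eta_\star=(\dot\Theta,\gamma)$ and
$$\Gamma_v=\gamma_v(u_v),\qquad A=\|\dot\Theta\|+\sum_v|\Gamma_v|,\qquad G=\sum_v|\nabla\gamma_v(u_v)| .$$
By Step 1, $A$ and $G$ tend to zero uniformly on $B$. Induction over the layers gives $u'_v-u_v=O(A)$ and $h'_v-h_v=O(A)$. Taylor's formula gives
$$h'_v-h_v=\Gamma_v+(\nabla f_v+\nabla\gamma_v)(u_v)^\top(u'_v-u_v)+O(A^2).$$
Comparison with (A.1) yields $u'_v-u_v=\dot u_v+O(GA+A^2)$. Substitute this in the term containing $\nabla\gamma_v$ and unroll the recursion:
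$$m_\eta-m_\star-\mathsf D_{\eta_\star}\dot\eta=\sum_vw_v\nabla\gamma_v(u_v)^\top\dot u_v+O(G^2A+A^2). \tag{B.7}$$
The right side has $L^2$ norm $o(\|A\|_B)$. Lemma A6 therefore gives $\|A\|_B\le C\|m_\eta-m_\star\|_B$, which is (2.1).

*Step 3: the quadratic bound.* Let $\psi\in\mathrm{Lip}_0(B)$ have Lipschitz constant at most one. We show that the integral of (B.7) against $\psi$ is $O(\|A\|_B^2)$.

By (A.1), $\dot u_v=\sum_ca_{vc}\Gamma_c+b_v$, with $c$ ranging over earlier hidden layers. The $a_{vc}$ are bounded in $C^1$, and $\|b_v\|_{C^1}\le C\|\dot\Theta\|$. By transversality there is a vector field $Y$, bounded in $C^1$, such that $J_vY$ is the $i$th unit vector and $J_cY=0$. Consequently,
$$\partial_i\gamma_v(u_v)\,\Gamma_c=Y^\top\nabla(\Gamma_v\Gamma_c).$$
Integration by parts bounds the corresponding term by $C\int_B|\Gamma_v\Gamma_c|$. Similarly, $\partial_i\gamma_v(u_v)=Y^\top\nabla\Gamma_v$ bounds the terms containing $b_v$ by $C\|\dot\Theta\|\int_B|\Gamma_v|$.

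For the term $G^2A$, note that $G\le C\sum_v|\nabla\Gamma_v|$. The first and second derivatives of $\Gamma_v$ are bounded, so the usual Gagliardo–Nirenberg argument gives
$$H_v:=\int\psi^2|\nabla\Gamma_v|^4=-\int\Gamma_v\,\mathrm{div}(\psi^2|\nabla\Gamma_v|^2\nabla\Gamma_v)\le C\int|\Gamma_v||\psi||\nabla\Gamma_v|^2\le C\|\Gamma_v\|_BH_v^{1/2}.$$
Thus $H_v\le C\|\Gamma_v\|_B^2$, and the Cauchy–Schwarz inequality gives $\int|\psi|G^2A\le C\|A\|_B^2$. This proves (B.6), and hence the claim.

*Step 4: construction of $\Psi$.* Shrink $\mathcal U$ so that Lemma A6 applies, and fix $\eta_\star\in\mathcal U$. On the subspace $\{\mathsf D_{\eta_\star}\dot\eta:\Lambda\dot\eta=0\}$, each entry of $\dot\Theta$ is a well-defined linear functional bounded by $C\|\cdot\|_W$. Extend it to $L^2(B)$ with the same bound, by the Hahn–Banach theorem.

The unit ball of $\mathrm{Lip}_0(B)$ is closed, convex and symmetric in $L^2(B)$. By the bipolar theorem, the extension is integration against a function in $\mathrm{Lip}_0(B)$. Collecting these functions gives
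$$\dot\Theta=\int_B\Psi\,\mathsf D_{\eta_\star}\dot\eta\,dz\qquad\text{whenever }\Lambda\dot\eta=0.$$
Now (B.6) implies (2.2). If $\|m_\eta-m_\star\|_B>\delta$, then (2.1) and (2.2) hold with $\eta'=\eta$ and a larger constant, by boundedness.

For later use, shrink $\mathcal U$ again so that its members are transversal on $\bar B$, and so that $\Lambda$ is surjective on their trivial directions. This is possible by the convergence of the spaces $\mathcal P$ in Step 1. Let $\mathcal G(B)$ be the union of these neighbourhoods over all $\eta_0$. This proves part 1.

Transversality at a point persists on a small closed ball, so Lemma 2.2 gives the almost sure statement. Density follows by approximating $\Theta$ with admissible weights and multiplying the links by a constant slightly below one. ∎

**Proof of Lemma 3.1.** The sets $u_v(\Omega)$ lie in a fixed cube, and $m_\eta$ is Lipschitz in the weights and in the links restricted to that cube. The standard entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives
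$$\log N(\epsilon,\{m_\eta\},\|\cdot\|_\infty)\le C\epsilon^{-r/p}. \tag{B.8}$$
Split the observations into $\ell$ subsequences with spacing $\ell$. The total variation distances between their laws and those of independent samples sum to at most $T\beta(\ell)$, where $\beta(\cdot)$ is the mixing coefficient. This is smaller than any power of $1/T$.

Put $g_m=1(z\in\Omega)\{(m-m_\star)^2-2\varepsilon(m-m_\star)\}$. Then $Eg_m\asymp\|m-m_\star\|_\Omega^2$, and $E|g_m|^k\le k!\,C^kEg_m$ for $k\ge2$. Apply Bernstein's inequality to each subsequence, with a union bound over the net. With probability tending to one, the averages over $t\le T_0$ satisfy
$$|\bar g_m-Eg_m|\le\tfrac12Eg_m+CT^{-2p/(2p+r)}\log^3T$$
for every $m$ in the net. Comparing $\tilde m$ with the element nearest $m_\star$ proves the result. ∎

**Proof of Theorem 3.1.** Let $\|\cdot\|_n$ be the empirical $L^2$ norm over $I$, with observations outside $\Omega$ contributing zero. Put $\tau_\star=\tau(\Theta_\star)$ and $\psi=\langle\nabla\tau(\Theta_\star),\Psi\rangle$. By (2.1), (2.2) and the invariance of $\tau$,
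$$\Big|\tau(\Theta)-\tau_\star-\int\psi\,(m_\eta-m_\star)\,dz\Big|\le C\delta_T^2\qquad\text{if }\|m_\eta-m_\star\|_\Omega\le2\delta_T . \tag{B.9}$$
By Lemma 3.1, with probability tending to one, $\mathcal H_T$ contains $\eta_\star$ and lies within this deterministic set.

*Upper bound on the criterion.* Take
$$\omega_t=\psi(z_t)/\pi(z_t),\qquad\alpha=\tau_\star-\frac1n\sum_{t\in I}\omega_tm_\star(z_t),$$
which is feasible for large $T$. By (B.9), $b(\alpha,\omega)$ is at most $C\delta_T^2$ plus the largest deviation of a sample mean from its expectation over the class
$$\{(\psi/\pi)(m_\eta-m_\star):\|m_\eta-m_\star\|_\Omega\le2\delta_T\}.$$

For $k$ independent observations and a uniformly bounded class of $L^2$ radius $\delta$, the expectation of this supremum is at most $C\{\mathcal J/\sqrt k+\mathcal J^2/(\delta^2k)\}$. Here $\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$ is the $L^2$ bracketing integral (van der Vaart and Wellner, 1996, Lemma 3.4.2). By (B.8) and $p>r/2$, we have $\mathcal J\le C\delta_T^{1-r/(2p)}$. Splitting into subsequences as before gives
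$$b(\alpha,\omega)=O_P\Big(\delta_T^2+\delta_T^{1-r/(2p)}\sqrt{\ell/T}+\delta_T^{-r/p}\ell/T\Big)=O_P(T^{-1/2-c}).$$
The last step uses $\kappa>1/4$ and $\kappa r/p<1/2$. Writing $\hat b=b(\hat\alpha,\hat\omega)$, we conclude that
$$\|\hat\omega\|_n^2+n(\log T)\hat b^2\le\int\psi^2/\pi\,dz+o_P(1). \tag{B.10}$$
In particular, $\hat b=o_P(n^{-1/2})$.

*Lower bound on the coefficients.* Choose $\dot\Theta$ along $\mathcal A$ with $\langle\nabla\tau(\Theta_\star),\dot\Theta\rangle\ne0$. The network $\eta_T=(\Theta_\star+n^{-1/2}\dot\Theta,f_\star)$ belongs to $\mathcal H_T$ with probability tending to one. On that event,
$$|\tau(\Theta_T)-\tau_\star|\le2\hat b+\|\hat\omega\|_n\|m_{\eta_T}-m_\star\|_n . \tag{B.11}$$
Since $\|m_{\eta_T}-m_\star\|_n\le Cn^{-1/2}$, we have $\|\hat\omega\|_n\ge c$ with probability tending to one.

*Normality.* The bound on $\hat b$ gives
$$\sqrt n(\hat\tau-\tau_\star)=n^{-1/2}\sum_{t\in I}a_te_t+o_P(1),\qquad a_t=\hat\omega_t\sigma(z_t).$$
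The $a_t$ depend only on the regressors and on $e_1,\dots,e_{T_0}$. At a total variation cost of $\beta(\ell)$, we may treat them as independent of $(e_t)_{t\in I}$.

The conditional variance is $s_T^2=n^{-1}\sum_{s,t}a_sa_tE(e_se_t)$. The spectral density is bounded above and below, so $s_T^2\asymp\|\hat\omega\|_n^2$. Also $\max_t|a_t|\le C\log T$.

We use Theorem 2.2(c) of Peligrad and Utev (1997). For a centred, nondegenerate, stationary, geometrically mixing sequence with a finite moment of order above two, it gives a standard normal limit for weighted sums of variance one. It requires that the squared coefficients have bounded sums and that the largest coefficient tends to zero. Applying it conditionally gives $\sqrt n(\hat\tau-\tau_\star)/s_T\to_DN(0,1)$.

*The variance estimator.* The gap between the two samples and Markov's inequality give $\|\tilde m-m_\star\|_n=O_P(\delta_T)$. Replacing $\hat\varepsilon_t$ by $\varepsilon_t$ therefore changes $\hat s^2$ by $O_P(\ell\delta_T\log^2T)=o_P(1)$.

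After this replacement, the contribution of each lag has conditional variance $O(\ell\log^4T/n)$, by the covariance inequality for mixing sequences. There are $2\ell+1$ lags. The omitted lags contribute $o(1)$ to $s_T^2$, by geometric decay. Thus $\hat s^2-s_T^2=o_P(1)$. Since $n/T\to1$, the theorem follows. ∎

**Proof of Corollary 4.1.** Here $s_T^2=\sigma^2\|\hat\omega\|_n^2$. Write $\mathsf D=\mathsf D_{\eta_\star}$. For every direction in the definition of $\mathcal V$, we may apply (B.11) to $\eta_\star+n^{-1/2}\dot\eta$. This gives $\|\hat\omega\|_n^2\ge\mathcal V-o_P(1)$.

Let $\mathcal T$ be the closure in $L^2(B)$ of the corresponding functions $\mathsf D\dot\eta$. It contains every expression (A.2) with all $\gamma_v(u_v)\in L^2(B)$. Applying (2.2) along $\eta_\star+t\dot\eta$ gives $\int\psi\,\mathsf D\dot\eta=\langle\nabla\tau(\Theta_\star),\dot\Theta\rangle$. Hence the $L^2(\pi)$ projection $\omega^*$ of $\psi/\pi$ onto $\mathcal T$ satisfies
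$$\int(\omega^*)^2\pi=\mathcal V,\qquad\omega^*\pi-\psi\in\mathcal T^\perp,$$
where the orthogonal complement refers to Lebesgue measure.

Let $\mathcal N=\mathcal T^\perp\cap\mathrm{Lip}_0(B)$. By (B.6), we may replace $\psi$ by $\psi+\phi$ in (B.9) and (B.10) for any $\phi\in\mathcal N$. It remains to show that $\mathcal N$ is dense in $\mathcal T^\perp$.

Let $F\in L^2(B)$ be orthogonal to $\mathcal N$. As in Step 4 above, the dual of $(L^2(B),\|\cdot\|_W)$ is $\mathrm{Lip}_0(B)$. So $\|\mathsf D\dot\eta_j-F\|_W\to0$ for some directions $\dot\eta_j$. Subtract trivial directions to arrange $\Lambda\dot\eta_j=0$. By Lemma A6, the $\dot\Theta_j$ are bounded and the $\gamma_{jv}(u_v)$ are bounded in $W$.

Repeat the two convergence steps in the proof of Lemma A6 at the fixed network $\eta_\star$, with $R_j=\mathsf D\dot\eta_j-F$ and with $Z_j-F$ in place of $Z_j$. This adds only a fixed square integrable term to (B.4) and to the boundary step. Along a subsequence, $\dot\Theta_j$ converges and each $\gamma_{jv}(u_v)$ converges in $W$ to some $\gamma_v(u_v)\in L^2(B)$. Thus $F$ has the form (A.2) and belongs to $\mathcal T$. This proves the density, so $\|\hat\omega\|_n^2\to_P\mathcal V$. ∎
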